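# Sharp Size–Depth Bounds for Quadratic Transport Networks between Gridded Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport between persistence diagrams on a $d\times d$ grid is usually handled by two sweeps, one along rows and one along columns, at a cost of $2d^3$ operations. We determine how far a data-independent scheme with $\ell$ sweeps can reduce this cost. For every fixed $\ell$, the smallest weighted acyclic network of depth at most $\ell$ whose shortest paths reproduce the squared Euclidean cost has $\Theta(d^{\kappa(\ell)})$ arcs. Here $\kappa(1)=4$, $\kappa(3)=3$, and $\kappa(\ell)=2+4/(\ell+2)$ for every other $\ell$. The usual scheme is therefore optimal up to constants at depths two and three, and is beaten at depth four, where the optimum is $d^{8/3}$. The same exponents govern products of $\ell$ nonnegative matrices that approximate each entry of the Sinkhorn kernel within a factor two, provided the regularization is at most $d^{o(1)}$ squared pixels.

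## 1 Introduction

Persistence diagrams (PDs) record the topological features of a data set as points above the diagonal of the plane. Averaging or clustering them requires many evaluations of a matching distance. Lacombe, Cuturi and Oudot (2018) made this feasible for thousands of diagrams. They bin each diagram on a $d\times d$ grid, add one bin for the diagonal, and solve the resulting optimal transport (OT) problem with Sinkhorn's algorithm.

**Fixed schemes on a grid.** Their Proposition 2 applies the Sinkhorn kernel through two products of $d\times d$ matrices, in time of order $d^3$. This scheme has three useful features. Its operations do not depend on the data, so many diagrams can be processed together. It has only two sequential stages. It never subtracts, so very small entries keep their relative accuracy. By contrast, the same authors found the linear-time algorithms for the $C$-transform, which they use to certify distances, too sequential for GPUs. We ask how much of the $d^3$ cost can be saved if the other two features are kept and $\ell$ stages are allowed.

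**Related work.** The convolutional form of Sinkhorn's algorithm is due to Solomon et al. (2015). Auricchio et al. (2018) gave its unregularized counterpart, a flow network of depth two with $2d^3$ arcs. This is the smallest published network we know of for the quadratic cost. It underlies the exact algorithm of Jacobs and Phillips (2026), and recent log-domain solvers still spend order $d^3$ on each kernel product (Hou and Toh, 2026; Xu and Ma, 2026).

Faster methods exist outside our model. Some branch on the data (Lucet, 1997; Felzenszwalb and Huttenlocher, 2012; Gupta et al., 2025). Others, such as the FFT, rely on cancellation, which Auricchio et al. report to be unstable in this setting.

The closest lower bounds concern shifting graphs (Pippenger and Valiant, 1976; Pippenger and Yao, 1982). Their counting argument carries over to our problem and gives the exponent $2+2/\ell$. As we show, it falls short of the truth for every $\ell\ge3$. See Jukna and Sergeev (2013) for a survey of monotone linear circuits.

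**Contributions.** For the quadratic cost, we find the optimal size at every fixed depth, up to a factor depending only on the depth (Theorem 1).

| depth $\ell$ | 1 | 2 | 3 | 4 | 5 | 6 | any $\ell\ge4$ |
|---|---|---|---|---|---|---|---|
| optimal size | $d^4$ | $d^3$ | $d^3$ | $d^{8/3}$ | $d^{18/7}$ | $d^{5/2}$ | $d^{2+4/(\ell+2)}$ |

The upper bound comes from folding the grid. The lower bound, which is the main part, holds for arbitrary real weights and rests on a packing inequality for monotone relations in the plane. We extend it to networks with additive error (Theorem 2). This gives the same exponents for nonnegative factorizations of the Sinkhorn kernel at regularization at most $d^{o(1)}$ squared pixels (Theorem 3). The diagonal bin changes none of these exponents (Corollary 1).

**Notations.** We write $[d]=\{0,\dots,d-1\}$, $Q=[d]^2$ and $n=d^2$. The norm $\|\cdot\|$ is Euclidean, and inequalities between matrices are entrywise. Constants in $O_\ell,\Omega_\ell,\Theta_\ell$ depend only on $\ell$.

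## 2 Background on diagrams and networks

**Diagrams on a grid.** Lengths are measured in pixels. A *grid diagram* is a finite multiset of points $x\in Q$ with $x_1<x_2$. Put $\widehat C(x,y)=\|x-y\|^2$, and let $c_\Delta(x)=(x_2-x_1)^2/2$ be the squared distance to the diagonal. Then $d_2(D_1,D_2)^2$ is the least cost of a partial matching in which matched pairs pay $\widehat C$ and unmatched points pay $c_\Delta$.

Extend $\widehat C$ to a matrix $C$ on $Q\cup\{\Delta\}$ by $C(x,\Delta)=C(\Delta,x)=c_\Delta(x)$ and $C(\Delta,\Delta)=0$. By Proposition 1 of Lacombe et al. (2018), $d_2(D_1,D_2)^2$ is the OT cost for $C$ between
$$D_1+|D_2|\,\delta_\Delta\qquad\text{and}\qquad D_2+|D_1|\,\delta_\Delta. \tag{1}$$
Sinkhorn's algorithm multiplies vectors by $K=\exp(-C/\gamma)$, whose main block is $\widehat K=\exp(-\widehat C/\gamma)$. For scale, their choice of regularization $5\cdot10^{-4}$ on the unit square with $d=100$ is $\gamma=5$ in our units.

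**Networks.** A *network* $N$ is a finite directed acyclic multigraph with real arc weights. It has designated *inputs*, with no incoming arcs, and designated *outputs*, with no outgoing arcs. No node is both. Its *size* is its number of arcs, and its *depth* is the largest number of arcs on a path. Let $C_N(x,y)$ be the least weight of a path from input $x$ to output $y$. We say that $N$ *realizes* the matrix $C_N$.

This definition covers three kinds of computation.

- **Flows.** By path decomposition, an uncapacitated minimum cost flow on $N$ solves the OT problem with cost $C_N$.
- **$C$-transforms.** Propagating minima along the arcs computes $y\mapsto\min_x\{C_N(x,y)-\psi(x)\}$ from any vector $\psi$, with one addition per arc.
- **Kernel products.** A product of $\ell$ nonnegative matrices defines a network of depth at most $\ell$, with an arc of weight $-\gamma\ln M_{uv}$ for each nonzero entry $M_{uv}$ of a factor. Each entry of the product is a sum of $\exp(-\text{weight}/\gamma)$ over paths.

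The *two-sweep network* has the arcs $(x_1,x_2)\to(y_1,x_2)\to(y_1,y_2)$, with weights $(x_1-y_1)^2$ and $(x_2-y_2)^2$. It has size $2d^3$, realizes $\widehat C$, and factors $\widehat K$ exactly.

## 3 Optimal networks for the quadratic cost

Set $\kappa(1)=4$, $\kappa(3)=3$, and $\kappa(\ell)=2+\frac4{\ell+2}$ for $\ell=2$ and $\ell\ge4$.

**Theorem 1.** *Let $\ell,d\ge1$. Every network of depth at most $\ell$ realizing $\widehat C$ has at least $d^{\kappa(\ell)}/(500\ell)$ arcs. There is an explicit one with $O_\ell(d^{\kappa(\ell)})$ arcs.*

We derive the theorem here from one lemma and three propositions, which are proved in the supplementary material.

**Folding one coordinate.** For $\ell\le3$, the complete bipartite network and the two-sweep network give the upper bound. For $\ell\ge4$, put $L=\ell-2$ and let $B$ be the least odd integer with $B^{\ell+2}\ge4d$. Then $B^{\ell+2}=O_\ell(d)$.

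Since $(x-y)^2=2x^2+2y^2-(x+y)^2$, it suffices to realize a *negative* squared distance. Folding the line never increases distances, so it never decreases this negative cost. Distant parts of the line can therefore share one subnetwork without creating shortcuts.

**Proposition 1.** *There is a network with inputs and outputs indexed by $[d]$, made of $2L+1$ successive layers of arcs, with the following properties.*

1. *It has $O_\ell(d)$ nodes. Out-degrees are at most $B^4$ in the middle layer and at most $B+1$ in the $2L$ outer layers.*
2. *From $x$ to $y$ there are at most $B^L$ paths. One has weight $(x-y)^2$, and all others have weight at least $(x-y)^2+B^8$.*

**Interleaving two coordinates.** Run one copy of this network on each coordinate. A state is a pair of nodes, and a step advances one coordinate by one layer. Let $a=4\lceil L/4\rceil$, so that $L\le a\le2L$ because $L\ge2$. Perform the steps in this order:

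1. the first $L$ steps of coordinate 1 and the first $a-L$ steps of coordinate 2;
2. the middle step of coordinate 1;
3. the next $2L-a$ steps of each coordinate;
4. the middle step of coordinate 2;
5. the remaining $a$ steps.

Phases 1, 3 and 5 consist of $a$, $4L-2a$ and $a$ outer steps, all multiples of four. Merge these steps four at a time, with one arc for each four-step route. This leaves $L+2=\ell$ layers. There are $O_\ell(d^2)$ states, each of out-degree at most $(B+1)^4$, so the size is $O_\ell(d^{2+4/(\ell+2)})$. Paths correspond bijectively to pairs of one-dimensional paths, and their weights add. The network thus realizes $\widehat C$, which proves the upper bound.

**Tight sets.** Now fix any network of size $m$ and depth at most $\ell$ that realizes $\widehat C$. For a node or arc $z$, let $\Gamma_z\subset Q\times Q$ be the set of pairs $(x,y)$ joined by a shortest path through $z$. Its fibers are
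$$F_z(x)=\{y:(x,y)\in\Gamma_z\},\qquad G_z(y)=\{x:(x,y)\in\Gamma_z\}.$$
A subset of $\mathbb R^2\times\mathbb R^2$ is *antimonotone* if $\langle x-x',y-y'\rangle\le0$ for any two of its elements $(x,y)$ and $(x',y')$.

**Lemma 1.**

1. *Each $\Gamma_z$ is antimonotone, and $|\Gamma_z|\le4n$.*
2. *If $(x,y),(x',y')\in\Gamma_z$ and $\langle x-x',y-y'\rangle=0$, then $(x,y'),(x',y)\in\Gamma_z$.*
3. *For an arc $e$ from $u$ to $v$, we have $\Gamma_e\subset\Gamma_u\cap\Gamma_v$. If $(x,y)\in\Gamma_e$, then $F_e(x)=F_v(x)\subset F_u(x)$ and $G_e(y)=G_u(y)\subset G_v(y)$.*

When the pair $(x,y)$ is understood, write $f_v=|F_v(x)|$ and $g_v=|G_v(y)|$. Along a shortest path, $f$ falls from $n$ to $1$ and $g$ rises from $1$ to $n$. The ratio $g/f$ must therefore grow by a factor $n^2$. A counting argument shows that a typical arc changes each of $f$ and $g$ by a factor $O(m/n)$. Roughly speaking, we will show that at most two arcs of the path can make both changes in full. This is the origin of the number $\ell+2$.

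**Sharp and flat pairs.** For $(x,y)\in\Gamma_v$, let $T$ and $U$ be the convex cones generated by $G_v(y)-x$ and $y-F_v(x)$. Write $T^\circ=\{w:\langle w,t\rangle\le0\text{ for all }t\in T\}$. The *angle* of a cone is the length of its intersection with the unit circle. At the node $v$, the pair is

- *left-sharp* if $T^\circ$ has angle at least $\pi/2$;
- *right-sharp* if $U^\circ$ has angle at least $\pi/2$;
- *flat* if it is neither.

**Proposition 2.** *At a given node, each $y$ belongs to at most four left-sharp pairs, and each $x$ to at most four right-sharp pairs. If $(x,y)$ is flat at $v$, then $G_v(y)$ and $F_v(x)$ each have at least two points and lie on orthogonal lines.*

The *direction* of a flat pair is the primitive vector $\xi\in\mathbb Z^2$, taken up to sign, that is parallel to $G_v(y)$. By Lemma 1(3), a pair in $\Gamma_e$ that is flat at both ends of $e$ has the same direction at both.

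**Proposition 3 (Capacity of an arc).** *Let $e$ be an arc from $u$ to $v$. In each row below, the sum of the charge over the indicated pairs of $\Gamma_e$ is at most the stated bound.*

| | pairs | charge | bound |
|---|---|---|---|
| (a) | all | $f_u/f_v$ | $4n$ |
| (b) | all | $g_v/g_u$ | $4n$ |
| (c) | left-sharp at $u$ | $g_v$ | $16n$ |
| (d) | right-sharp at $v$ | $f_u$ | $16n$ |
| (e) | left-sharp at $u$, flat at $v$ | $\lVert\xi\rVert^2g_v$ | $64n$ |
| (f) | flat at $u$ and at $v$ | $\lVert\xi\rVert^{-2/\ell}\,(f_u/f_v)(g_v/g_u)$ | $(256+128\ell)n$ |

Row (f) is the main point. For flat pairs, the *product* of the ratios in (a) and (b) obeys nearly the same bound as each ratio alone. Row (e) will pay for the extra power of $\|\xi\|$.

**Proof of the lower bound.** For $\ell=1$, each of the $d^4$ pairs needs its own arc. Let $\ell\ge2$. The six bounds add up to at most $500\ell n$. Summing over the $m$ arcs and averaging over the $n^2$ pairs, we find a pair $(x,y)$ whose total charge is at most
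$$\Lambda=500\,\ell\,m/n.$$
In particular, each of its individual charges is at most $\Lambda$. Charge (a) shows that $\Lambda\ge1$.

Take a shortest path $v_0,\dots,v_k$ for this pair, with $k\le\ell$, and write $f_s,g_s$ for $f_{v_s},g_{v_s}$. We have $f_0=g_k=n$ and $g_0=f_k=1$. Hence the pair is left-sharp at $v_0$ and right-sharp at $v_k$. Let $j\ge1$ be the first positive index at which it is right-sharp, and let $i<j$ be the last earlier index at which it is left-sharp. It is flat at every index strictly between them.

*Case $j=i+1$.* Rows (a) and (d) give $n\le\Lambda^if_i\le\Lambda^{i+1}$. Rows (b) and (c) give $n\le\Lambda^{k-j}g_j\le\Lambda^{k-i}$. Therefore
$$n^2\le\Lambda^{k+1}. \tag{2}$$

*Case $j\ge i+2$.* The pair has one direction $\xi$ at all of $v_{i+1},\dots,v_{j-1}$. Multiply (f) over the $j-i-2\le\ell$ arcs between these nodes, and then use (e) and (d):
$$f_{i+1}\,g_{j-1}\le\Lambda^{j-i-2}\,\big(\|\xi\|^2g_{i+1}\big)\,f_{j-1}\le\Lambda^{j-i}.$$
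Rows (a) and (b) give $n\le\Lambda^{i+1}f_{i+1}$ and $n\le\Lambda^{k-j+1}g_{j-1}$. Therefore $n^2\le\Lambda^{k+2}$.

In both cases $\Lambda\ge d^{4/(\ell+2)}$, which is the claim for $\ell\neq3$.

For $\ell=3$ we need $\Lambda\ge d$. In the first case this follows from (2). In the second case, $k\le3$ forces $i=0$ or $j=k$. A line contains at most $d$ points of $Q$, so Proposition 2 gives $f_1\le d$ or $g_{k-1}\le d$. Row (a) on the first arc, or row (b) on the last, then gives $\Lambda\ge n/d=d$. $\square$

**Other exponents.** Lacombe et al. also allow the costs $\|x-y\|_p^p$, for which two sweeps again take $2d^3$ operations. At depth two, row (a) is enough. This is the shifting-graph argument, and it extends to every $p>1$.

**Proposition 4.** *For $p>1$ and $d\ge2$, a network of depth at most two realizing $\|x-y\|_p^p$ on $Q$ has at least $d^3/2$ arcs.*

## 4 Approximate and smoothed schemes for persistence diagrams

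**Additive errors.** The proof above uses exact equalities. However, a network can round the weights of its own paths with no increase in depth, and this makes the bound stable.

**Theorem 2.** *If $N$ has depth at most $\ell$ and $|C_N-\widehat C|\le\tau$, then its size is at least*
$$\frac1{2000\,\ell^2}\left(\frac d{1+2\sqrt\tau}\right)^{\kappa(\ell)}.$$

**Sinkhorn kernels.** Sinkhorn's scaling vectors can span many orders of magnitude, so we measure the error on the kernel in relative terms. Replacing $K$ by a matrix between $e^{-\varepsilon}K$ and $e^{\varepsilon}K$ amounts to changing each cost by at most $\gamma\varepsilon$.

**Theorem 3.** *Let $\ell\ge1$, $d\ge2$ and $\gamma>0$. Consider products $\widetilde K$ of at most $\ell$ nonnegative matrices, of any inner dimensions, with $m$ nonzero entries in total.*

1. *If $\frac12\widehat K\le\widetilde K\le2\widehat K$, then $m=\Omega_\ell\Big(\big(d/\sqrt{1+\gamma\ln d}\,\big)^{\kappa(\ell)}\Big)$.*
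2. *There is such a product with $m=O_\ell(d^{\kappa(\ell)})$ and*
$$\widehat K\le\widetilde K\le\Big(1+O_\ell(d)\exp\big(-d^{8/(\ell+2)}/\gamma\big)\Big)^2\widehat K.$$

Fix $\ell$ and let $d\to\infty$. The least $m$ giving a factor-two approximation is then $d^{\kappa(\ell)+o(1)}$ when $\gamma\le d^{o(1)}$, and $\Theta_\ell(d^{\kappa(\ell)})$ when $\gamma\le1/\ln d$.

**The diagonal.** Diagrams occupy only half of the grid, and many long matches are never used because the diagonal is cheaper. These facts affect only the constants.

**Corollary 1.** *Let $d\ge8$. Consider networks of depth at most $\ell$ on which the minimum cost flow between the measures (1) has value $d_2(D_1,D_2)^2$ for all grid diagrams $D_1,D_2$. The smallest has size $\Theta_\ell(d^{\kappa(\ell)})$. Moreover, Theorem 3 remains true with $\widehat K$ replaced by the restriction of $K$ to $\Delta$ and the pixels above the diagonal.*

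## 5 Conclusion

For the quadratic cost, the cubic scheme of Lacombe, Cuturi and Oudot is optimal up to constants among fixed networks with two or three stages. Every additional stage after the third lowers the exponent, by an amount that Theorem 1 determines. These statements are asymptotic: our constants are large, and we claim no speedup at $d=100$. The sharp lower bound beyond depth two uses both $p=2$ and the geometry of planar cones. It does not give the optimal exponents for other costs or in higher dimension.

## 6 Supplementary material

### 6.1 Omitted proofs from Section 3

**The folded network.** The recursion has the shape of a butterfly algorithm (Candès et al., 2009). Repeated reflections were used to shrink linear programs by Ben-Tal and Nemirovski (2001). The shifts in the last step follow an idea of Chan (1998).

Let $J$ be the least power of two greater than $L$. For $0\le s\le L$, put
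$$r_s=B^{s+4},\qquad H_s=2Jr_s,\qquad \varphi_s(z)=\operatorname{dist}(z,2H_s\mathbb Z)\in[0,H_s].$$
The map $\varphi_s$ is 1-Lipschitz. It is an isometry between consecutive multiples of $H_s$, which we call *creases*.

Suppose $z$ and $z'$ are at distance at least $r_s/2$ from all creases. If a crease $h$ separates them, then $\varphi_s(h-r_s/2)=\varphi_s(h+r_s/2)$ gives $|\varphi_s(z)-\varphi_s(z')|\le|z-z'|-r_s$. Consequently
$$(z-z')^2-\big(\varphi_s(z)-\varphi_s(z')\big)^2\quad\begin{cases}=0&\text{if no crease separates }z\text{ and }z',\\ \ge r_s^2&\text{otherwise.}\end{cases} \tag{3}$$

Call an integer $z$ *$s$-safe* if $\operatorname{dist}(z,H_t\mathbb Z)\ge r_t$ for all $0\le t<s$. Since $\varphi_s(z)\equiv\pm z \pmod{2H_s}$ and $H_t$ divides $H_s$ for $t\le s$, the map $\varphi_s$ preserves $(s+1)$-safety.

**Lemma 2.** *Let $0\le s\le L$, let $I$ be a finite set of $s$-safe integers, and let $O\subset\mathbb Z$ be finite. There is a network $N_s(I,O)$ with $2s+1$ layers such that, for all $x\in I$ and $y\in O$:*

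- *there are at most $B^s$ paths from $x$ to $y$;*
- *each has weight $-(y-x)^2+\sigma$, where the slack $\sigma$ is either $0$ or at least $r_0^2$;*
- *exactly one has zero slack if $|y-x|<r_s/2$, and none has otherwise.*

*Proof.* For $s=0$, join $x$ to $y$ with weight $-(y-x)^2$ whenever $|y-x|<r_0/2$.

To pass from $s$ to $s+1$, let $I_s$ be the set of $(s+1)$-safe integers in $[0,H_s]$, and let $O_s=\mathbb Z\cap[r_s/2,H_s-r_s/2]$. Take one copy of $N_s(I_s,O_s)$ for each of the $B$ offsets
$$\theta\in r_s\cdot\{-(B-1)/2,\dots,(B-1)/2\}.$$
Join each $x\in I$ to the input $\varphi_s(x)$ of copy $\theta$, with weight $2\theta x$. For $y\in O$ with $\varphi_s(y-\theta)\in O_s$, join that output of copy $\theta$ to $y$, with weight $\theta^2-2\theta y$.

A path from $x$ to $y$ is specified by $\theta$ and an inner path from $\varphi_s(x)$ to $\varphi_s(y-\theta)$. So there are at most $B^{s+1}$ paths. The two new weights add up to $(y-\theta-x)^2-(y-x)^2$. If the inner path has slack $\sigma'$, the whole path therefore has slack
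$$\sigma=\sigma'+(y-\theta-x)^2-\big(\varphi_s(y-\theta)-\varphi_s(x)\big)^2.$$
Both $x$ and $y-\theta$ are at distance at least $r_s/2$ from the creases. By (3), $\sigma$ is $0$ or at least $r_0^2$.

If $\sigma=0$, then $\sigma'=0$ and no crease separates $x$ from $y-\theta$. Hence $|y-\theta-x|<r_s/2$.

Conversely, suppose $|y-\theta-x|<r_s/2$. Since $x$ is at distance at least $r_s$ from the creases, no crease separates it from $y-\theta$, and $\varphi_s(y-\theta)\in O_s$. Copy $\theta$ then supplies exactly one path of zero slack.

As $r_s$ is odd, the intervals $\theta+(-r_s/2,r_s/2)$ partition the integers of $(-r_{s+1}/2,r_{s+1}/2)$. This completes the induction. $\square$

*Proof of Proposition 1.* Put $z_j=2jr_L$ for $0\le j<J$. Fix $x\in[d]$ and $s<L$. Since $B$ is invertible modulo $J$, the $J$ points $x+z_j$ are equally spaced modulo $H_s$, with spacing $2r_s$. At most one of them is at distance less than $r_s$ from $H_s\mathbb Z$. There are only $L<J$ values of $s$, so some $x+z_j$ is $L$-safe. We can therefore partition $[d]$ into sets $X_j$ such that every element of $X_j+z_j$ is $L$-safe.

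Take the networks $N_L(X_j+z_j,\;z_j-[d])$. Label the input $x+z_j$ by $x$ and the output $z_j-y$ by $y$, and merge outputs with equal labels. Add $2x^2$ to the arcs leaving input $x$, and $2y^2$ to the arcs entering output $y$.

We have $|(z_j-y)-(x+z_j)|=x+y<2d\le r_L/2$. By Lemma 2, the paths from $x$ to $y$ have weights
$$2x^2+2y^2-(x+y)^2+\sigma=(x-y)^2+\sigma,$$
and exactly one has $\sigma=0$. Since $r_0^2=B^8$, item 2 follows.

For $s<L$, the construction contains $JB^{L-s}$ copies of $N_s(I_s,O_s)$, each with at most $H_s$ inputs and $H_s$ outputs. These account for at most $4J^2r_L=O_\ell(d)$ nodes.

Out-degrees are $B$ in the first $L$ layers and at most $r_0=B^4$ in the middle one. In the last $L$ layers, an output $z$ of a copy of $N_s$ is joined to the solutions $y$ of $\varphi_s(y-\theta)=z$ in an interval of length at most $BH_s$. There is one solution between any two consecutive creases, so the out-degree is at most $B+1$. $\square$

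**Structure of tight sets.**

*Proof of Lemma 1.* Let $\alpha_v(x)$ be the least weight of a path from input $x$ to $v$, and $\beta_v(y)$ that of a path from $v$ to output $y$. Each is $+\infty$ if there is no such path. For an arc $e$ from $u$ to $v$ with weight $w$, put $\alpha_e=\alpha_u+w$ and $\beta_e=\beta_v$. For any node or arc $z$,
$$\alpha_z(x)+\beta_z(y)\ge\|x-y\|^2,\quad\text{with equality exactly on }\Gamma_z. \tag{4}$$
Take $(x,y),(x',y')\in\Gamma_z$. Adding their two equalities and applying (4) to $(x,y')$ and $(x',y)$ gives
$$0\le\|x-y\|^2+\|x'-y'\|^2-\|x-y'\|^2-\|x'-y\|^2=-2\langle x-x',y-y'\rangle.$$
This is antimonotonicity. If the inner product vanishes, both uses of (4) are equalities, which is item 2.

The map $(x,y)\mapsto x-y$ is injective on any antimonotone set, as in Minty (1962). Indeed, $x-y=x'-y'$ implies $\|x-x'\|^2=\langle x-x',y-y'\rangle\le0$. Hence $|\Gamma_z|\le(2d-1)^2\le4n$.

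For item 3, we have $\alpha_v\le\alpha_u+w$ and $\beta_u\le w+\beta_v$. With (4), this gives $\Gamma_e\subset\Gamma_u\cap\Gamma_v$. For $(x,y)\in\Gamma_e$, it also forces $\alpha_v(x)=\alpha_u(x)+w$ and $\beta_u(y)=w+\beta_v(y)$. These two equalities give $F_e(x)=F_v(x)$ and $G_e(y)=G_u(y)$. The inclusions follow from $\Gamma_e\subset\Gamma_u\cap\Gamma_v$. $\square$

*Proof of Proposition 2.* The cone $T^\circ$ consists of the vectors $w$ for which $x$ maximizes $\langle w,\cdot\rangle$ on $G_v(y)$. For fixed $y$, the cones of two different points $x$ meet inside a line. So at most four of them have angle at least $\pi/2$. The argument for right-sharp pairs is the same.

Antimonotonicity, applied to $(x',y)$ and $(x,y')$ with $x'\in G_v(y)$ and $y'\in F_v(x)$, gives $T\subset U^\circ$ and $U\subset T^\circ$. If a closed convex cone in the plane is not a line, its angle and the angle of its polar add up to at least $\pi$. Hence, if $T$ or $U$ is not a line, the angles of $T^\circ$ and $U^\circ$ add up to at least $\pi$, and the pair is not flat. For a flat pair, $T$ and $U$ are thus lines, and $T\subset U^\circ$ makes them orthogonal. $\square$

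**Packing boxes.** A *box* is a product $I\times I'$ of two orthogonal segments of positive length in $[0,d]^2$. Its *area* is the product of their lengths, and its *plane* is its affine hull in $\mathbb R^4$.

**Lemma 3.** *If finitely many boxes have pairwise distinct planes and an antimonotone union, their total area is at most $4n$.*

*Proof.* The map $(x,y)\mapsto x-y$ sends each box onto a rectangle of the same area in $[-d,d]^2$. It is injective on the union, and two of the boxes meet inside a line. The rectangles therefore overlap in sets of measure zero. $\square$

*Proof of Proposition 3.*

*Rows (a) and (b).* Fix an $x$ occurring in $\Gamma_e$. By Lemma 1(3), it occurs in exactly $|F_v(x)|$ pairs, each of charge $|F_u(x)|/|F_v(x)|$. The total is at most $\sum_x|F_u(x)|=|\Gamma_u|\le4n$. Row (b) is symmetric.

*Rows (c) and (d).* By Proposition 2, the total in (c) is at most $4\sum_y|G_v(y)|\le16n$. Row (d) is symmetric.

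For the remaining rows, attach to a flat pair $(x,y)$ of direction $\xi$ the plane
$$\Phi=(x+\mathbb R\xi)\times(y+\mathbb R\xi^\perp),$$
where $\xi^\perp$ is $\xi$ rotated by a right angle. Consecutive lattice points on either line are at distance $\|\xi\|$. Any two elements of $\Phi$ satisfy the orthogonality hypothesis of Lemma 1(2).

*Row (e).* If $(x,y)$ is flat at $v$, Lemma 1(2) gives $\Gamma_v\cap\Phi=G_v(y)\times F_v(x)$. The convex hull of this set is a box of area at least
$$(g_v-1)(f_v-1)\|\xi\|^2\ge\tfrac14\|\xi\|^2\,|\Gamma_v\cap\Phi|.$$
Take one such box for each plane that arises at $v$. The expression $\langle x-x',y-y'\rangle$ is affine in each of its four arguments, and it is nonpositive at the corners of these boxes. So their union is antimonotone, and Lemma 3 gives
$$\sum_\Phi\|\xi_\Phi\|^2\,|\Gamma_v\cap\Phi|\le16n.$$
If $y$ occurs in a flat pair at $v$, its direction $\xi_y$ is determined by $G_v(y)$. The set $G_v(y)\times\{y\}$ lies in one of the sets $\Gamma_v\cap\Phi$ of that direction. These sets are disjoint for different $y$, so $\sum_y\|\xi_y\|^2|G_v(y)|\le16n$. Each $y$ belongs to at most four pairs that are left-sharp at $u$, which gives $64n$.

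*Row (f).* Fix $\xi$, and let $P_\xi$ be the set of pairs of $\Gamma_e$ that are flat at $u$ and $v$ with direction $\xi$. Write $\rho=f_ug_v/(f_vg_u)$. Group the pairs of $P_\xi$ by their plane $\Phi$, and choose in each group a representative $(x,y)$ maximizing $\rho$.

By Lemma 1(2) and (3),
$$\Gamma_e\cap\Phi\subset G_e(y)\times F_e(x)=G_u(y)\times F_v(x).$$
The group thus has at most $g_uf_v$ members. Its total $\rho$ is at most $f_ug_v$, evaluated at the representative.

Attach to the representative the box
$$\left\{\left(\frac{x+x'}2,\frac{y+y'}2\right):\ x'\in\operatorname{conv}G_v(y),\ y'\in\operatorname{conv}F_u(x)\right\}.$$
It combines a fiber at $v$ with a fiber at $u$, each shrunk by one half. Its plane is $\Phi$, and its area is at least $(g_v-1)(f_u-1)\|\xi\|^2/4\ge f_ug_v\|\xi\|^2/16$.

We claim that the union of these boxes is antimonotone. Take two of its points, built from $(x,y,x',y')$ and $(\bar x,\bar y,\bar x',\bar y')$. Put
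$$\delta_1=(x'-x)-(\bar x'-\bar x)\in\mathbb R\xi,\qquad\delta_2=(y'-y)-(\bar y'-\bar y)\in\mathbb R\xi^\perp.$$
Since $\langle\delta_1,\delta_2\rangle=0$,
$$\Big\langle x-\bar x+\tfrac{\delta_1}2,\ y-\bar y+\tfrac{\delta_2}2\Big\rangle=\tfrac12\langle x'-\bar x',\,y-\bar y\rangle+\tfrac12\langle x-\bar x,\,y'-\bar y'\rangle.$$
The first term on the right is nonpositive because $\Gamma_v$ is antimonotone, and the second because $\Gamma_u$ is. Both inequalities pass to the convex hulls of the fibers by linearity. This proves the claim.

Lemma 3 now gives $\sum_{P_\xi}\rho\le64n/\|\xi\|^2$. Up to sign, there are $4t$ integer vectors of maximum norm $t$. The total charge in (f) is therefore at most
$$64n\sum_\xi\|\xi\|^{-2-2/\ell}\le256n\sum_{t\ge1}t^{-1-2/\ell}\le256n\,(1+\ell/2).\qquad\square$$

*Proof of Proposition 4.* Define the tight sets for the strictly convex cost $c(x-y)=\|x-y\|_p^p$. Suppose $(x,y),(x',y')\in\Gamma_z$ have the same difference $t$, and put $h=x-x'$. The exchange argument of Lemma 1 gives $c(t+h)+c(t-h)\le2c(t)$, so $h=0$. Thus $|\Gamma_z|\le4n$. Lemma 1(3) and row (a) hold with unchanged proofs.

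Some pair then has total charge (a) at most $4m/n$. Along one of its shortest paths there are at most two such charges, and their product is $n$. Their sum is at least $\min(n,2\sqrt n)=2d$. Hence $m\ge d^3/2$. $\square$

### 6.2 Omitted proofs from Section 4

*Proof of Theorem 2.* Let $s=\lfloor2\sqrt\tau\rfloor+1$. Keep only the inputs and outputs in $s\mathbb Z^2$, and divide all weights by $s^2$. The result approximates the quadratic cost on a grid of side $\lceil d/s\rceil$ within $1/4$.

Round every weight to a nearest multiple of $1/(4\ell)$. Path weights change by at most $1/8$, so each shortest-path weight is within $3/8$ of the correct integer.

Replace each node $v$ that is not an input or output by $4\ell$ copies $(v,\eta)$, with $\eta\in\frac1{4\ell}\mathbb Z\cap[0,1)$. Give the inputs the label $\eta=0$. For an arc from $u$ to $v$ of weight $w$, and each copy $(u,\eta)$, draw one arc as follows.

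- If $v$ is not an output, it goes to $(v,\ \eta+w \bmod 1)$ and has weight $w$.
- If $v$ is an output, it goes to $v$ and has weight $\lfloor\eta+w+\frac12\rfloor-\eta$.

The label records the fractional part of the weight accumulated so far. Input–output paths therefore lift bijectively, and a path of weight $W$ acquires weight $\lfloor W+\frac12\rfloor$. Rounding is nondecreasing, so it commutes with the minimum over paths.

The new network thus realizes the quadratic cost exactly. It has depth at most $\ell$ and at most $4\ell$ times as many arcs as $N$. Theorem 1, with side $\lceil d/s\rceil\ge d/(1+2\sqrt\tau)$, gives the bound. $\square$

*Proof of Theorem 3.* For item 1 we may assume $m\le d^4$. Let $N$ be the network associated with the product. An input and an output are joined by at most $m^\ell$ paths, so
$$\exp(-C_N/\gamma)\le\widetilde K\le m^\ell\exp(-C_N/\gamma).$$
Hence $|C_N-\widehat C|\le\gamma(\ln2+\ell\ln m)\le5\ell\gamma\ln d$, and Theorem 2 applies.

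For item 2 with $\ell\le3$, use $\widehat K$ itself or its two-sweep factorization. For $\ell\ge4$, take the network of Section 3. Associate with each layer the matrix whose $(u,v)$ entry is the sum of $\exp(-w/\gamma)$ over the weights $w$ of the arcs from $u$ to $v$. The $(x,y)$ entry of the product is a product of two one-dimensional path sums. By Proposition 1, the sum for coordinate $t$ is $\exp(-(x_t-y_t)^2/\gamma)$ times a factor in
$$\big[\,1,\ 1+B^L\exp(-B^8/\gamma)\,\big].$$
Finally, $B^L=O_\ell(d)$ and $B^8\ge d^{8/(\ell+2)}$. $\square$

*Proof of Corollary 1.* For the upper bounds, the row and column of $\Delta$ take $2d^2+1$ direct arcs. In a layered network, subdividing these arcs costs $O(\ell d^2)$.

For the lower bounds, let $h=\lfloor d/4\rfloor$ and $Q'=\{0,\dots,h-1\}\times\{d-h,\dots,d-1\}$. This square lies above the diagonal, and for $x,y\in Q'$,
$$\|x-y\|^2\le d^2/8<c_\Delta(x)+c_\Delta(y). \tag{5}$$
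The block of $K$ indexed by $Q'$ is the kernel $\widehat K$ of a grid of side $h$. This gives the statement on kernels.

Now let $N$ be a flow network as in the statement. Comparing a one-point diagram with the empty diagram shows that $C_N(x,\Delta)=c_\Delta(x)$ and $C_N(\Delta,y)=c_\Delta(y)$. Comparing $\delta_x$ with $\delta_y$, for $x,y\in Q'$, then gives
$$\|x-y\|^2=\min\big\{C_N(x,y)+C_N(\Delta,\Delta),\ c_\Delta(x)+c_\Delta(y)\big\}.$$
By (5), the first term attains the minimum. Add the constant $C_N(\Delta,\Delta)$ to every arc leaving an input in $Q'$. The resulting network realizes $\widehat C$ on $Q'$, and Theorem 1 applies. $\square$
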